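\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ha}{\hat a}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\mix}[1]{|\!|\!|#1|\!|\!|}

\title{A Quantum Dual Logarithmic Barrier Method with\\ Near-Optimal Running Time for Tall Linear Optimization}
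\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum interior point methods for linear optimization (LO) divide their work between a quantum and a classical computer, and the classical share often dominates. For a problem with $m$ dual variables and $n$ dual constraints, the quantum dual logarithmic barrier method of Wu, Sampourmahani, Mohammadisiahroudi and Terlaky uses $\Oc(mn^{1.5}L)$ classical operations, where $L=\log(n\mu^0/\zeta)$, $\mu^0$ is the initial barrier parameter and $\zeta$ is the target accuracy. Its quantum cost also depends on a condition number. In this paper, we give a weighted dual logarithmic barrier method whose \emph{total} cost, counting memory accesses, quantum operations and classical arithmetic, is $\Ot((m^{1.5}\sqrt n+m^{2.5})L)$. It uses the same starting point and involves no condition number. If each constraint has at most $r$ nonzero coefficients, the first term becomes $r\sqrt{mn}$. Both terms are a factor $\sqrt m$ below those of the quantum cutting plane method, the fastest quantum algorithm for tall problems that we know of. For dense problems with $n\ge m^2$, the running time is optimal up to logarithmic factors.
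\end{abstract}

\section{Introduction}\label{sec:intro}
Quantum search \cite{grover} and quantum linear system algorithms \cite{hhl} have prompted a long effort to accelerate mathematical optimization. Linear optimization (LO) is a natural test case, and quantum interior point methods (QIPMs), introduced in \cite{kpipm}, are a leading approach to solving it accurately. Throughout, the constraint matrix has $m$ rows and $n\ge m$ columns, and each column has at most $r$ nonzero entries. In this introduction we suppress logarithmic factors, including the logarithm of the accuracy.

Most QIPMs solve the Newton system on a quantum computer and do the remaining work classically. Wu et al.\ \cite{wu} applied this scheme to the dual logarithmic barrier method. Their main theorem gives $\Ot(m\sqrt n\,\kappa^0)$ queries to a quantum random access memory (QRAM) and $\Ot(mn^{1.5})$ classical operations, where $\kappa^0$ is the condition number of the first Newton system. The second term arises because each of the $\Ot(\sqrt n)$ iterations reads the whole matrix. A later method \cite{optscale} reports $\Ot(n^{1.5}\kappa^0)$ queries and $\Ot(n^2)$ classical operations. In both cases the total cost is at least the size of the input.

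The other work closest to ours is that of Apers and Gribling \cite{ag}, whose QIPM runs in time $\sqrt n\,\mathrm{poly}(m)$ with no condition number. They also observed that the cutting plane method of \cite{lsw}, with quantum search as its separation oracle, runs in time $\Ot(rm\sqrt n+m^3)$. To our knowledge, this is still the best quantum running time for tall LO problems at high accuracy. Quantum constraint sampling methods find exact solutions, but they query $\Ot(m^3\sqrt n)$ columns \cite{ov} or $\Ot(m^2\sqrt n)$ columns \cite{laif}. In the other direction, van Apeldoorn et al.\ \cite{aggw} proved that dense problems require $\Omega(m^{1.5}\sqrt n)$ queries to the entries. This is a factor $\sqrt m$ below the leading term of the cutting plane bound.

Among classical algorithms, the weighted path of Lee and Sidford \cite{ls} needs only $\Ot(\sqrt m)$ iterations. It leads to running times $\Ot(rn\sqrt m+m^{2.5})$ \cite{lsinv} and $\Ot(mn+m^{2.5})$ \cite{blss,bll}. For nearly square problems, the line of work started in \cite{cls} recently reached $n^{\omega_0+o(1)}$, where $\omega_0$ is the matrix multiplication exponent \cite{jkz}.

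We propose a weighted dual logarithmic barrier method with total running time
\[
\Ot\big(r\sqrt{mn}+m^{2.5}\big).
\]
The first term is necessary, so the method is optimal up to logarithmic factors whenever $r^2n\ge m^4$. This includes dense problems with $n\ge m^2$, the regime emphasized in \cite{wu}. At $n=m^2$, the total cost is $\Ot(n^2)$ in \cite{wu}, $\Ot(n^{1.5})$ for the best of the other methods, and $\Ot(n^{1.25})$ here.

A small number of queries is not enough for such a bound. Each constraint must also be examined in $\Ot(r)$ operations, and each iteration must cost $\Ot(m^2)$ classical operations on average. To achieve both, we give each constraint an independent random multiplier inside the weight function. We prove that in any $\tau$ iterations, only $\Ot(\tau^2)$ constraints in expectation both matter to the barrier and change noticeably. This one estimate controls the quantum search for new constraints and the rank of the updates to the Newton system. Since the random path must be followed closely, we also need leverage scores that are accurate in a Euclidean norm. We obtain them by sketching their ratios at all dyadic time scales.

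Several ingredients come from earlier work. The Lewis weight barrier and the mixed norm used to analyze it are due to Lee and Sidford \cite{ls}. The formulation through regularized leverage scores and the dyadic schedule of checks follow \cite{blss}. Sketching changes of leverage scores was introduced in \cite{lsw}, and done at several scales in \cite{jlsw}. Lazy inverse updates go back to \cite{karmarkar,vaidya}. Our multipliers are inspired by the exponential shifts of \cite{mpx} and by smoothed analysis \cite{st}. Amortizing the quantum work over the iterations was posed as an open direction in \cite{ag}.

Section~\ref{sec:prelim} fixes the notation, the barrier and the computational model. Section~\ref{sec:method} analyzes the method and ends with the main theorem, the lower bound and a comparison. Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}
This section introduces the problem, the weighted barrier, and the known subroutines that we use.

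\subsection{Notations}
For a positive definite matrix $H$ and a nonnegative vector $w$, we write $\|u\|_H^2=u^THu$ and $\|u\|_w^2=\sum_kw_ku_k^2$. Products, powers and logarithms of vectors are entrywise. The all-one vector is $e$, and $e_k$ is a unit coordinate vector. Given $\mu^0>0$ and $0<\zeta<n\mu^0$, set
\begin{gather*}
L=\lceil\log_2(n\mu^0/\zeta)\rceil,\qquad B=C_0\lceil\log(2nL)\rceil,\qquad \eps=\exp(-B),\\
\alpha=B^{-3},\qquad \gamma=B^{-5},\qquad M=mB^2,\qquad \rho=nB^3 .
\end{gather*}
Here $C_0$ is a large absolute integer that is chosen last; the constants in $\Oc(\cdot)$ do not depend on it. Thus $B$ exceeds every absolute constant that occurs below, and $1/\eps$ exceeds every fixed power of $nLB$ that occurs below. The symbol $\Ot$ hides factors $B^{\Oc(1)}$. ``With high probability'' means with failure probability $(nB)^{\Oc(1)}\eps$. We use the mixed norm
\[
\mix{u}_w=\max\{\|u\|_\infty,\;B^4\|u\|_w\}.
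\]

\subsection{Linear Optimization Problems}
Let $A\in\R^{m\times n}$ have rank $m$ and columns $a_1,\dots,a_n$. We consider the pair
\begin{align}
&\min\{c^Tx:\ Ax=b,\ x\ge0\},\tag{P}\label{P}\\
&\max\{b^Ty:\ s(y):=c-A^Ty\ge0\},\tag{D}\label{D}
\end{align}
with optimal value $\OPT$. We assume $b\ne0$. Zero columns play no role and are left out of the analysis. As in \cite{wu,rtv}, proximity to the central path is measured by
\[
\delta(s,\mu)=\min\{\|e-sx/\mu\|_2: Ax=b\}=\|b/\mu-AS^{-1}e\|_{(AS^{-2}A^T)^{-1}},\qquad S=\diag(s).
\]
We make the same assumption as \cite{wu}.

\begin{assumption}\label{ass}
We are given $y^{\rm in}$ and $\mu^0>0$ with $s(y^{\rm in})>0$ and $\delta(s(y^{\rm in}),\mu^0)\le1/2$.
\end{assumption}

Our method runs in phases, and each phase starts from a pair of the following kind.

\begin{definition}
A pair $(y^0,\Gamma)$ with $s(y^0)>0$ and $\Gamma>0$ is \emph{balanced} if $\OPT-b^Ty^0\le\Gamma$, and $s(y)\le\rho\, s(y^0)$ for every feasible $y$ with $b^Ty\ge b^Ty^0-\Gamma$.
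\end{definition}

\begin{lemma}\label{lem:start}
The pair $(y^{\rm in},2n\mu^0)$ is balanced.
\end{lemma}
\begin{proof}
There is an $x$ with $Ax=b$ and $\mu^0/2\le x_is_i(y^{\rm in})\le3\mu^0/2$ for all $i$. It is primal feasible, so $\OPT-b^Ty^{\rm in}\le1.5n\mu^0$. For $y$ as in the definition, $x^Ts(y)=x^Ts(y^{\rm in})+b^T(y^{\rm in}-y)\le3.5n\mu^0$. Hence $s_i(y)\le7n\,s_i(y^{\rm in})$.
\end{proof}

\subsection{Weighted Dual Logarithmic Barrier}
Fix a balanced pair $(y^0,\Gamma)$. Add a constraint with index $0$, column $a_0=-b$ and slack $s_0(y)=b^T(y-y^0)+\Gamma$. Put
\[
\cI=\{0,\dots,n\},\qquad \cK=\{y: s_i(y)\ge0\text{ for all }i\in\cI\},\qquad \ha_i(y)=a_i/s_i(y).
\]
On $\cK$ we have $0\le s_i\le\rho\,s_i(y^0)$ for all $i\in\cI$. In particular, $\cK$ is bounded.

Let $\cC$ be a list of $\Oc(mB)$ extra copies of constraints from $\cI$ whose columns span $\R^m$. It is chosen in Lemma~\ref{lem:cover}. Let $\cJ$ be the disjoint union of $\cC$ and $\cI$, and let $\nu_k=1$ on $\cC$ and $\nu_k=0$ on $\cI$.

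A \emph{state} is a triple $(h,g,\lambda)$ of logarithmic weights $h\in\R^{\cJ}$, a linear term $g\in\R^m$, and positive multipliers $\lambda\in\R^{\cJ}$. Write $w=\exp(h)$. The \emph{center} of the state is the unique minimizer $y$ of
\begin{equation}\label{eq:barrier}
-g^Ty-\sum_{k\in\cJ}w_k\log s_k(y).
\end{equation}
It depends smoothly on the state and is characterized by $g=\sum_kw_k\ha_k(y)$. At the center, let $V$ be the matrix with rows $(\lambda_kw_k^{1-\alpha})^{1/2}\ha_k^T$, and define
\begin{gather*}
H=\sum_kw_k\ha_k\ha_k^T,\qquad G=V^TV,\qquad P=VG^{-1}V^T,\\
q_k=\ha_k^TG^{-1}\ha_k,\qquad \sigma_k=P_{kk}=\lambda_kw_k^{1-\alpha}q_k,\qquad z=h-\log(\sigma+\nu).
\end{gather*}
The matrix $P$ is an orthogonal projection, so the leverage scores satisfy $\sigma_k\le1$ and $\sum_k\sigma_k=m$. The state is \emph{regular} if $\lambda\in[1/3,1]^{\cJ}$ and $\|z\|_\infty\le B^{-4}$.

\subsection{Quantum and Classical Subroutines}
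As in \cite{ag,wu}, the input is available in QRAM, and so are tables written by the classical computer. Each column is stored as a list of its nonzero entries. One \emph{operation} is one memory access, one elementary gate, or one arithmetic operation (including $\exp$ and $\log$) on a classical or quantum register. We count operations and do not analyze the word length.

\begin{lemma}\label{lem:quantum}
The tasks in \textup{(a)--(c)} can be done with high probability.
\begin{enumerate}
\item[(a)] \textup{\cite{bbht}} If a predicate on $\cI$ holds for an unknown number $X$ of indices, all of them can be listed with $\Ot(\sqrt{n(X+1)})$ evaluations and other operations.
\item[(b)] \textup{\cite[Theorem 1]{hamoudi}} Given a positive function on $\cI$, one can draw $m$ independent indices with probabilities proportional to it, using $\Ot(\sqrt{mn})$ evaluations and other operations. (We keep the table of largest values used there, and its partial sums, in QRAM.)
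\item[(c)] One can find $m$ linearly independent columns of $A$ in $\Ot(r\sqrt{mn}+m^{2.5})$ operations. Indeed, \textup{\cite[Theorem 3.1]{ag}} samples $\Ot(m)$ columns that, after rescaling, approximate $AA^T$ spectrally, and fast elimination selects a basis among them.
\item[(d)] \textup{\cite{adw}} Suppose an algorithm makes at most $R$ quantum queries to a uniformly random string. The string can be replaced by a $2R$-wise independent hash function that is built in $\Ot(R)$ operations and evaluated in $\Ot(1)$ operations. The output distribution changes by at most $1/20$ in total variation. Here $R$ and the length of the string are $(nLB)^{\Oc(1)}$.
\end{enumerate}
\end{lemma}

The column $a_0$ may be dense. Values at index $0$ are always computed classically and stored.

\begin{lemma}[\cite{achlioptas}]\label{lem:jl}
Let $\Omega$ have $p\ge B^2$ rows and independent uniform entries $\pm p^{-1/2}$. For a fixed subspace of dimension at most two, with high probability
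$|u^T(\Omega^T\Omega-I)v|=\Oc(\sqrt{B/p})\|u\|_2\|v\|_2$ for all $u,v$ in the subspace.
\end{lemma}

This is the Johnson--Lindenstrauss bound applied to two orthonormal vectors, their sum and their difference. Note that $q_i=\|VG^{-1}\ha_i\|_2^2$. Once $y$ and $\Omega VG^{-1}$ are stored, any estimate
\begin{equation}\label{eq:sketch}
\tilde q_i=\|\Omega VG^{-1}a_i\|_2^2/s_i(y)^2
\end{equation}
can be evaluated in $\Oc(pr)$ operations, also in superposition.

Finally, we use $\omega_0<2.5$ \cite{cw}. By splitting into square blocks, a matrix product whose three dimensions are $m,m,p$ in any order costs
\begin{equation}\label{eq:mm}
\Oc(m^2\sqrt p+m^{1.5}p)
\end{equation}
operations. The same bound holds for updating an $m\times m$ matrix and its inverse after $p$ rank-one changes. One uses the Woodbury identity if $p\le m$, and inverts afresh otherwise.

\section{Randomly Weighted Dual Logarithmic Barrier Method}\label{sec:method}
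We first construct a random weighted central path and show that one phase follows it in $\Ot(\sqrt m)$ iterations. We then bound the cost of these iterations, and finally chain the phases together.

\subsection{Polynomial Complexity}
We begin with the list $\cC$. The proof combines Clarkson's reweighting \cite{clarkson} with the uniform sampling argument of \cite{clmmps}.

\begin{lemma}\label{lem:cover}
With high probability, $\Ot(r\sqrt{mn}+m^{2.5})$ operations produce a list $\cC$ of $\Oc(mB)$ constraints such that $G^0=\sum_{k\in\cC}\ha_k(y^0)\ha_k(y^0)^T$ is positive definite and
\[
q_i^0:=\ha_i(y^0)^T(G^0)^{-1}\ha_i(y^0)\le1/2\qquad\text{for all }i\in\cI .
\]
\end{lemma}
\begin{proof}
Start with a basis from Lemma~\ref{lem:quantum}(c), and give each index mass $1$. Repeat the following $3B$ times. Append $15m$ independent indices drawn in proportion to mass. Sketch the values $q_i^0$ of the enlarged list as in \eqref{eq:sketch}, within a factor $\exp(\pm0.1)$. Multiply by $4$ the mass of every index whose estimate exceeds $1/3$. Masses are not stored: each is evaluated from the stored sketches in $\Ot(r)$ operations. Lemma~\ref{lem:quantum}(b) and \eqref{eq:mm} give the cost.

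Consider one round, and a further independent index $i$ from the same distribution. If $i$ were appended too, its leverage score would be $q_i^0/(1+q_i^0)$. By exchangeability of the $15m+1$ indices, this score has expectation at most $1/15$. If the mass of $i$ is multiplied, the score exceeds $1/5$, which has probability at most $1/3$. So, as long as the sketches are correct, the expected total mass at most doubles in each round.

The values $q_i^0$ never increase. An index that ends with $q_i^0>1/2$ therefore has mass $4^{3B}$. By Markov's inequality, such an index exists with probability at most $(n+1)2^{-3B}\le\eps$.
\end{proof}

The next lemma collects the local properties of regular states.

\begin{lemma}\label{lem:local}
The following hold at a regular state.
\begin{enumerate}
\item[(a)] We have $\sum_kw_k\le M$, $H/4\preceq G\preceq4H$ and $\|g\|_{H^{-1}}\le\sqrt M$. For every $k$, $\|\ha_k\|_{H^{-1}}\le4$ and $\|\ha_k(y^0)\|_{H^{-1}}\le4\rho$.
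\item[(b)] Along a smooth curve of states, let $u$, $l$, $v$ and $\chi$ be the derivatives of $h$, $\log\lambda$, $\log s$ and $\log q$. Then each of
\[
\|\dot y\|_H=\|v\|_w,\quad \|v\|_\infty,\quad\|\chi\|_\infty,\quad\|\dot P\|_F,\quad\|\dot z\|_w
\]
is $\Oc(\|u\|_w+\|l\|_w+\|\dot g\|_{H^{-1}})$.
\item[(c)] If $l=0$ and $\dot g=0$, then
\[
\|\dot z-(1+\alpha)u\|_w\le(1+\alpha/8)\|u\|_w,\qquad
\|\dot z-(1+\alpha)u\|_\infty\le\|u\|_\infty+\Oc(\|u\|_w).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) From $w=(\sigma+\nu)\exp(z)$ we get $w_k\le3$, $\sigma_k\le2w_k$ and $\sum_kw_k\le2(m+|\cC|)\le M$. For $i\in\cI$ we have $\lambda_iq_i=\sigma_i^\alpha\exp(-(1-\alpha)z_i)$, so $q_i\le4$. The same bound holds for the copies in $\cC$.

Since $\lambda_kw_k^{1-\alpha}\ge w_k/4$, we have $G\succeq H/4$. If $w_k\ge\eps$, then $\lambda_kw_k^{1-\alpha}\le2w_k$. The other terms of $G$ have total leverage at most $2\eps|\cJ|\le1/2$. Hence $G\preceq2H+G/2$, and $\|\ha_k\|_{H^{-1}}^2\le4q_k\le16$.

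The bound on $g=\sum_kw_k\ha_k$ is the Cauchy--Schwarz inequality. The ellipsoid $\{y':\|y'-y\|_H\le1/4\}$ lies in $\cK$, where $\ha_k(y^0)^Ty'$ varies by at most $\rho$. This gives the last bound.

(b) Differentiating $g=\sum_kw_k\ha_k$ gives $\dot g=\sum_kw_ku_k\ha_k+H\dot y$. Thus $\|\dot y\|_H\le\|u\|_w+\|\dot g\|_{H^{-1}}$. Since $v_k=-\ha_k^T\dot y$, we have $\|v\|_w=\|\dot y\|_H$ and $\|v\|_\infty\le4\|\dot y\|_H$.

The coefficient of $a_ka_k^T$ in $G$ has logarithmic derivative $\xi_k$, where $\xi=l+(1-\alpha)u-2v$. Define
\[
N_{kj}=P_{kj}^2/\sigma_k,\qquad D=\diag\big(\sigma/(\sigma+\nu)\big),\qquad Q=D(I-N),\qquad \Xi=\diag(\xi).
\]
Differentiating $G^{-1}$ gives
\begin{equation}\label{eq:deriv}
\chi=-2v-N\xi,\qquad \dot z=u-Q\xi,\qquad 2\dot P=(I-P)\Xi P+P\Xi(I-P).
\end{equation}
The rows of $N$ sum to one and $0\le N_{kj}\le\sigma_j$. By Jensen's inequality, $\|N\xi\|_\infty\le\|\xi\|_\sigma$. Also $\|\dot P\|_F\le\|\Xi P\|_F=\|\xi\|_\sigma$.

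Let $P^{(2)}$ be the entrywise square of $P$. It is positive semidefinite, and $\diag(\sigma)-P^{(2)}$ is a graph Laplacian. Since $\diag(\sigma+\nu)Q=\diag(\sigma)-P^{(2)}$, the operator $Q$ is self-adjoint for the inner product with weights $\sigma+\nu$, and its spectrum lies in $[0,1]$. This bounds $\|\dot z\|_w$ and proves (b).

(c) Now $v=\Pi u$, where $\Pi_{kj}=\ha_k^TH^{-1}\ha_jw_j$ is an orthogonal projection for the inner product with weights $w$. Hence $u'=u-2\Pi u$ satisfies $\|u'\|_w=\|u\|_w$. Moreover $\xi=u'-\alpha u$, so
\[
\dot z-(1+\alpha)u=-Qu'-\alpha(I-Q)u .
\]
In the norm with weights $\sigma+\nu$, every $\phi$ satisfies $\|Q\phi\|^2+\|(I-Q)\phi\|^2\le\|\phi\|^2$. Testing against $\phi$ shows that the right-hand side has norm at most $\sqrt{1+\alpha^2}\max\{\|u'\|,\|u\|\}$. Returning to the weights $w$ costs a factor $\exp(B^{-4})$, and $\sqrt{1+\alpha^2}\exp(B^{-4})\le1+\alpha/8$.

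For the second bound, \eqref{eq:deriv} gives
\[
\dot z_k-(1+\alpha)u_k=-\big(\alpha+(1-\alpha)D_{kk}\big)u_k-D_{kk}\chi_k .
\]
It remains to use $0\le D_{kk}\le1$ and (b).
\end{proof}

\begin{lemma}\label{lem:exact}
For every $g$ and every $\lambda\in[1/3,1]^{\cJ}$ there is a unique $h^*=h^*(g,\lambda)$ with $z=0$. It is a smooth function of $(g,\lambda)$, and
\[
\|\dot h^*\|_w=\Oc(B^3)\big(\|l\|_w+\|\dot g\|_{H^{-1}}\big).
\]
If $l=0$, then $\mix{\dot h^*}_w=\Oc(B^7)\|\dot g\|_{H^{-1}}$. Moreover,
\begin{equation}\label{eq:hstar}
h_i^*=B^3\log(\lambda_iq_i)\qquad(i\in\cI).
\end{equation}
\end{lemma}
\begin{proof}
For $y$ in the interior of $\cK$ and $w>0$, let
\[
\Psi(y,w)=-g^Ty-\sum_{k\in\cC}\log s_k(y)+\frac12\log\det\sum_k\lambda_kw_k^{1-\alpha}\ha_k\ha_k^T-\frac{1-\alpha}2\sum_k(w_k-\nu_k\log w_k).
\]
Its stationarity conditions are $w=\sigma+\nu$ and $g=\sum_k(\sigma_k+\nu_k)\ha_k$. They say exactly that $y$ is the center and $z=0$.

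By the Cauchy--Binet formula, the $\log\det$ term is a log-sum-exp of convex functions of $y$. Since $\cC$ spans $\R^m$, the function $\Psi$ is strictly convex in $y$. It is strictly concave in $w$, because $w_k^{1-\alpha}$ is strictly concave and $\log\det$ is concave and strictly monotone. So there is at most one stationary point.

For fixed $y$, the maximum over $w$ is attained at a positive vector: $\Psi\to-\infty$ as $\|w\|\to\infty$, and $\partial\Psi/\partial w_k\to+\infty$ as $w_k\to0$. The maximum value is differentiable in $y$ by Danskin's theorem. It tends to infinity at the boundary of $\cK$, since $\Psi(y,e)$ does. Its minimizer therefore gives a stationary point.

By Lemma~\ref{lem:local}(c), $\|(\partial z/\partial h)u\|_w\ge(7\alpha/8)\|u\|_w$. The implicit function theorem gives smoothness. Lemma~\ref{lem:local}(b) with $u=0$ then gives the bound on $\|\dot h^*\|_w$. If $l=0$, the equation $\dot z=0$ reads $u_k=D_{kk}((1-\alpha)u_k+\chi_k)$. Hence $\|u\|_\infty\le\|\chi\|_\infty/\alpha$, which gives the mixed norm bound. Finally, \eqref{eq:hstar} restates $w_i=\sigma_i$.
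\end{proof}

\begin{lemma}\label{lem:contract}
Fix $g$ and $\lambda\in[1/3,1]^{\cJ}$, and let $\|z(h^\circ)\|_\infty\le\gamma$. All states in the ball $\mix{h-h^\circ}_{w^\circ}\le2\gamma$ are regular. On this ball, the map $F(h)=h-z(h)/(1+\alpha)$ is $(1-\alpha/2)$-Lipschitz in $\mix{\cdot}_{w^\circ}$.
\end{lemma}
\begin{proof}
In the ball, $w$ and $w^\circ$ agree within a factor $\exp(2\gamma)$. At its regular points, Lemma~\ref{lem:local}(c) thus gives
\[
\mix{\dot z-(1+\alpha)u}_{w^\circ}\le(1+\alpha/4)\mix u_{w^\circ}.
\]
In particular, $\mix{\dot z}_{w^\circ}\le3\mix u_{w^\circ}$. Along any segment from $h^\circ$, we then have $\|z\|_\infty\le7\gamma<B^{-4}$ for as long as the states are regular. By continuity, they are all regular. The derivative of $F$ has norm at most $(1+\alpha/4)/(1+\alpha)\le1-\alpha/2$.
\end{proof}

We now define the random path. Let $E_i$, $i\in\cI$, be independent exponential variables of mean one, drawn independently of $(y^0,\Gamma)$ and $\cC$. Set
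\[
\lambda_i=\exp\big(\min\{E_i,B\}/B-1\big)\quad(i\in\cI),\qquad
\lambda_k=(1+q_k^0)^{\alpha-1}\quad(k\in\cC).
\]
All multipliers lie in $[1/3,1]$. Let $\theta=B^{-16}/\sqrt M$, and define $g_0,\dots,g_T$ as follows.
\begin{itemize}
\item Start from $g_0=\sum_{k\in\cC}(1+q_k^0)\ha_k(y^0)$. Multiply by $1-\theta$ until the accumulated factor is at most $\eps$.
\item Take $\eps b/\Gamma$ as the next vector.
\item Multiply by $1+\theta$, with a smaller last factor if needed, until $g_T=8Mb/\Gamma$.
\end{itemize}
Then $T=\Oc(B/\theta)=\Ot(\sqrt m)$, and this sequence does not depend on the $E_i$. Interpolate $g_t$ linearly for real $t$. Write $h^*(t)=h^*(g_t,\lambda)$, and mark the quantities of this state with a star.

\begin{lemma}\label{lem:path}
For all values of the $E_i$, the derivative in $t$ satisfies $\|\dot h^*\|_{w^*}=\Oc(B^{-13})$ and $\mix{\dot h^*}_{w^*}=\Oc(B^{-9})$. Define
\[
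h^\circ_k=\log(1+q_k^0)\quad(k\in\cC),\qquad h_i^\circ=B^3\log(\lambda_iq_i^0)\le-B^3\log2\quad(i\in\cI).
\]
Then $\mix{h^*(0)-h^\circ}_{w^\circ}\le\eps$ and $\|y^*(0)-y^0\|_{H^*(0)}\le\eps$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:local}(a), the scaling steps have $\|\dot g\|_{H^{-1}}\le2\theta\sqrt M=2B^{-16}$. Since $b/\Gamma=-\ha_0(y^0)$, the remaining step has $\|\dot g\|_{H^{-1}}\le4\rho\eps(M+1)\le B^{-16}$. Lemma~\ref{lem:exact} gives the first claim.

Put $g^\circ=g_0+\sum_{i\in\cI}w_i^\circ\ha_i(y^0)$. The state $(h^\circ,g^\circ,\lambda)$ has center $y^0$. Its matrix satisfies $G^0\preceq G\preceq(1+\sum_{i\in\cI}w_i^\circ)G^0$, and $\sum_{i\in\cI}w_i^\circ\le\eps^9$. Hence $\mix{z}_{w^\circ}\le\eps^2$. By Lemma~\ref{lem:contract} and Banach's fixed point theorem, $h^*(g^\circ,\lambda)$ lies within $2\eps^2/\alpha$ of $h^\circ$. Finally, $\|g^\circ-g_0\|_{H^{-1}}\le\eps^2$ at every regular state. Lemmas~\ref{lem:exact} and~\ref{lem:local}(b) complete the proof.
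\end{proof}

The algorithm stores weights only on a growing working set $\cW_t\subseteq\cJ$. For an integer $t\ge1$, let $\tau_t$ be the largest power of two dividing $t$, and let $t^-=t-\tau_t$. Either $t^-=0$ or $\tau_{t^-}\ge2\tau_t$. We call $t,t^-,(t^-)^-,\dots,0$ the \emph{ancestors} of $t$. There are at most $B$ of them, and $\log_2\tau_t\le B$. Also
\begin{equation}\label{eq:tau}
\sum_{t=1}^T\tau_t=\Oc(T\log T)=\Ot(\sqrt m),\qquad\sum_{t=1}^T\tau_t^2=\Oc(T^2)=\Ot(m).
\end{equation}

\begin{algo}[One phase]\label{alg}
Given a balanced pair $(y^0,\Gamma)$, compute $\cC$. Set $\cW_0=\cC$, $h_k=h_k^\circ$ for $k\in\cC$, and $y_{-1}=y^0$. For $t=0,\dots,T$:
\begin{enumerate}
\item Starting from $y_{t-1}$, take $\Oc(B)$ Newton steps for \eqref{eq:barrier} with $g=g_t$ and the sum restricted to $\cW_t$. Call the result $y_t$. If $t=T$, stop.
\item Compute estimates $\tilde\sigma_k$ for $k\in\cW_t$, and a sketch \eqref{eq:sketch}. The sketch implicitly defines $\tilde h_i=B^3\log(\lambda_i\tilde q_i)$ for all $i\in\cI$.
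\item If $t=0$, put $\cN_t=\emptyset$. Otherwise list, by quantum search,
\[
\cN_t=\{i\in\cI\setminus\cW_t:\ \tilde h_i\ge-B^2-\log_2\tau_t\}.
\]
\item For $k\in\cW_t$, replace $h_k$ by $h_k-\big(h_k-\log(\tilde\sigma_k+\nu_k)\big)/(1+\alpha)$. For $i\in\cN_t$, set $h_i=\tilde h_i$. Put $\cW_{t+1}=\cW_t\cup\cN_t$.
\end{enumerate}
\end{algo}

Linear systems are solved to relative accuracy $\eps^2$ in the energy norm. For the analysis only, let $h^t\in\R^{\cJ}$ equal the stored vector on $\cW_t$ at the start of iteration $t$, and equal $h^*(t)$ elsewhere. We call $(h^t,g_t,\lambda)$ \emph{state $t$}. The estimates in Step~2 are required to satisfy, with $q$ and $\sigma$ taken from state $t$,
\begin{equation}\label{eq:est}
\|\log(\tilde q/q)\|_\infty\le B^{-13},\qquad
\|\log(\tilde\sigma/\sigma)\|_\infty\le B^{-13},\qquad
\|\log(\tilde\sigma/\sigma)\|_\sigma\le B^{-13}.
\end{equation}
The first norm is over $\cI$ and the other two are over $\cW_t$.

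\begin{theorem}\label{thm:track}
Suppose that \eqref{eq:est} holds and the searches succeed in all iterations before $t$. Then:
\begin{enumerate}
\item[(a)] $\mix{h^t-h^*(t)}_{w^*(t)}\le\gamma$, and state $t$ is regular.
\item[(b)] Every $i\notin\cW_t$ has $h_i^*(t)\le1-B^2$, and thus weight at most $\eps^{10}$.
\item[(c)] The center, $\log s$, $\log q$ and $P$ of state $t$ are within $\Oc(B^{-9})$ of their starred values at time $t$, in the norms of Lemma~\ref{lem:local}(b).
\item[(d)] The point $y_t$ is within $\eps^2$ of the center of state $t$ in the $H$-norm. In particular, it is strictly feasible for all $n$ constraints.
\end{enumerate}
\end{theorem}
\begin{proof}
We use induction on $t$. The distance bound in (a) implies, by Lemma~\ref{lem:contract}, that the segment from $h^*(t)$ to $h^t$ is regular. Its length in $\|\cdot\|_w$ is $\Oc(\gamma B^{-4})$, so Lemma~\ref{lem:local}(b) gives (c). For $t=0$, parts (a) and (b) follow from Lemma~\ref{lem:path}.

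Suppose that (a)--(c) hold at time $t$ and that iteration $t$ succeeds. By (c), \eqref{eq:hstar} and \eqref{eq:est},
\begin{equation}\label{eq:htilde}
\tilde h_i=h_i^*(t)+\Oc(B^{-6})\qquad(i\in\cI).
\end{equation}
An index outside $\cW_{t+1}$ has $\tilde h_i<-B^2$; for $t=0$ this follows from Lemma~\ref{lem:path}. Since $h^*$ moves by $\Oc(B^{-9})$ in one iteration, (b) holds at time $t+1$.

On $\cW_t$, Step~4 produces $F(h^t)$ up to an error. In coordinate $k$, this error is
\[
\Oc\big(|\log(\tilde\sigma_k/\sigma_k)|\,\sigma_k/(\sigma_k+\nu_k)\big).
\]
By \eqref{eq:est}, its mixed norm is $\Oc(B^{-9})$. The map $F$ fixes $h^*(t)$. So, on $\cW_t$, the new vector is within $(1-\alpha/2)\gamma+\Oc(B^{-9})$ of $h^*(t)$.

On $\cN_t$, each coordinate has error at most $\gamma/2$ by \eqref{eq:htilde}, and weight at most $\eps^{10}$. The same bound therefore holds on all of $\cW_{t+1}$. Replacing $h^*(t)$ and $w^*(t)$ by their values at $t+1$ adds $\Oc(B^{-9})$. Since $\alpha\gamma=B^{-8}$, part (a) follows at time $t+1$.

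For (d), let $y$ be the center of state $t$. By (c), Lemma~\ref{lem:path} and the induction hypothesis, $\|y_{t-1}-y\|_H=\Oc(B^{-9})$. The $H$-norms involved are comparable, because all weights and slacks change by factors $1+\Oc(\gamma)$.

Within $H$-distance $1/100$ of $y$, each slack changes by at most $4\%$. There, the Hessian of \eqref{eq:barrier} lies between $0.92H$ and $1.09H$. An exact Newton step thus multiplies the distance to $y$ by at most $0.17/0.92<1/4$. By (b), restricting the sum to $\cW_t$ changes the gradient and the Hessian by $\Oc(n\eps^{10})$ in the norms induced by $H$. Each computed step therefore halves the distance, up to an additive $\Oc(n\eps^{10})$. So $\Oc(B)$ steps suffice.
\end{proof}

\subsection{Per-iteration Complexity}
The following proposition is the reason for the random multipliers. It concerns only the exact path, so the adaptive choices of the algorithm do not enter its proof. For integers $0\le t'<t\le T$, put
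\[
\bar h_k=\max\{h_k^*(t),h_k^*(t')\},\qquad
\Delta_k=|h_k^*(t)-h_k^*(t')|+|\log s_k^*(t)-\log s_k^*(t')|.
\]

\begin{proposition}\label{prop:few}
Let $X(t,t')$ be the number of $k\in\cJ$ with $\bar h_k\ge-2B^2$ and $\Delta_k\ge1/(2B)$. Then $\E X(t,t')=\Ot((t-t')^2)$.
\end{proposition}
\begin{proof}
Let $\beta=-14\log B$. Call $k$ \emph{heavy} if $\bar h_k\ge\beta-1$ and $\Delta_k\ge1/(4B)$. We first bound the number of heavy indices for every value of the multipliers.

Follow a heavy index $k$ from the endpoint where its weight is larger, until the total variation of $h_k^*$ and $\log s_k^*$ reaches $1/(4B)$. On this stretch, $w_k^*=\Omega(B^{-14})$. With $v$ the derivative of $\log s^*$, we obtain
\[
\ell_k:=\int_{t'}^t\sqrt{w_k^*}\,\big(|\dot h_k^*|+|v_k|\big)=\Omega(B^{-8}).
\]
Minkowski's inequality and Lemmas~\ref{lem:path} and~\ref{lem:local}(b) give
\[
\|\ell\|_2\le\int_{t'}^t\big(\|\dot h^*\|_{w^*}+\|v\|_{w^*}\big)\le t-t'.
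\]
So there are $\Oc(B^{16}(t-t')^2)$ heavy indices. Every $k\in\cC$ counted by $X$ is heavy, because $w_k^*\ge1$.

Now fix $i\in\cI$ and condition on all $E_j$ with $j\ne i$. The exact states at times $t$ and $t'$ are then smooth functions of $E_i\in[0,B]$. For the derivative in $E_i$, we have $l=e_i/B$ and $\dot g=0$. If $\bar h_i\le\beta$, then $\|l\|_{w^*}\le B^{-8}$ at both times. By Lemmas~\ref{lem:exact} and~\ref{lem:local}(b), the derivatives of $\log s_i^*$ and $\log q_i^*$ are then $\Oc(B^{-5})$. With \eqref{eq:hstar}, this shows that at both times
\begin{equation}\label{eq:shift}
\frac{\partial h_i^*}{\partial E_i}=B^2+\Oc(B^{-2}),\qquad
\frac{\partial\log s_i^*}{\partial E_i}=\Oc(B^{-5})\qquad\text{whenever }\bar h_i\le\beta .
\end{equation}

Let $\mathcal S$ be the closed set of values $E_i\in[0,B-3]$ for which $-2B^2\le\bar h_i\le\beta-1$ and $\Delta_i\ge1/(2B)$. Suppose that it is nonempty, and let $E'$ be its minimum. Then $\Pr[E_i\in\mathcal S]\le\exp(-E')$.

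Increase $E_i$ from $E'$. By \eqref{eq:shift}, $\bar h_i$ first reaches $\beta$ at some $E''\le E'+3$. The terms $B^2$ cancel in $h_i^*(t)-h_i^*(t')$, so $\Delta_i$ changes by only $\Oc(B^{-2})$ on $[E',E'']$. On this interval, $\bar h_i$ rises by at least $1$, at a rate of at most $2B^2$. Hence $i$ is heavy on the subinterval $[E''-1/(2B^2),E'']$, and
\[
\Pr[i\text{ is heavy}]\ge\frac{\exp(-E'-3)}{2B^2}\ge\frac{\Pr[E_i\in\mathcal S]}{2\exp(3)B^2}.
\]

If $i$ is counted by $X$, then $i$ is heavy, or $E_i\in\mathcal S$, or $E_i>B-3$. Whether or not $\mathcal S$ is empty, we conclude that
\[
\Pr[i\text{ is counted}]\le\Oc(B^2)\Pr[i\text{ is heavy}]+\Oc(\eps).
\]
Removing the conditioning and summing over $i$ proves the claim.
\end{proof}

Write $X_t=X(t,t^-)$. Proposition~\ref{prop:few}, Jensen's inequality and \eqref{eq:tau} give
\begin{equation}\label{eq:sums}
\E\sum_{t=1}^T\sqrt{X_t+1}=\Ot(\sqrt m),\qquad \E\sum_{t=1}^TX_t=\Ot(m).
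\end{equation}
In the next three lemmas, costs and set sizes are counted up to the first failure of a subroutine, so Theorem~\ref{thm:track} applies.

\begin{lemma}\label{lem:search}
We have $|\cN_t|\le X_t$ for $t\ge1$. Consequently $\E|\cW_T|=\Ot(m)$, and all executions of Step~3 together take $\Ot(r\sqrt{mn}+m^{1.5})$ expected operations.
\end{lemma}
\begin{proof}
Let $i\in\cN_t$. By \eqref{eq:htilde}, $h_i^*(t)\ge-B^2-\log_2\tau_t-\Oc(B^{-6})\ge-2B^2$. If $t^->0$, then $i$ was not listed at time $t^-$, when the threshold was lower by at least $1$. If $t^-=0$, then $h_i^*(0)\le1-B^3\log2$. In both cases $h_i^*(t)-h_i^*(t^-)\ge1/2$, so $i$ is counted by $X_t$.

Testing an index $i\ge1$ requires a lookup in $\cW_t$, the value $\lambda_i$, and one evaluation of \eqref{eq:sketch}. The sketch has $\Ot(1)$ rows (see Lemma~\ref{lem:lev}), so the test takes $\Ot(r)$ operations. Index $0$ takes $\Ot(m)$ operations per iteration. Now apply Lemma~\ref{lem:quantum}(a) and \eqref{eq:sums}.
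\end{proof}

\begin{lemma}\label{lem:inverse}
In $\Ot(m^{2.5})$ expected operations overall, one can maintain the inverse of a matrix $\bar G_t$ that approximates the matrix $G$ of state $t$ within a constant factor.
\end{lemma}
\begin{proof}
We keep $\bar G_t=\sum_{k\in\cW_t}d_k(t)a_ka_k^T$. Set $d_k(t)=d_k(t^-)$ if $t\ge1$, $k\in\cW_{t^-}$, and
\[
|h_k^t-h_k^{t^-}|+|\log s_k(y_t)-\log s_k(y_{t^-})|\le1/B .
\]
Otherwise \emph{reset} $d_k(t)$: to $\lambda_k\exp((1-\alpha)h_k^t)/s_k(y_t)^2$ if $h_k^t\ge-B^2$, and to $0$ if not.

Each coefficient was last reset at an ancestor of $t$. Since then, $h_k$ and $\log s_k$ have changed by at most $1$ in total along the ancestors. So a nonzero coefficient is correct within a constant factor, and has $h_k^t\ge-B^2-1$. A zero coefficient has $h_k^t\le1-B^2$, as does every index outside $\cW_t$. These omitted terms have total leverage below $1/2$. This proves the approximation.

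Suppose that $k\in\cW_{t^-}$ and $d_k(t)\ne d_k(t^-)$. Then $k$ was reset, and one of the two coefficients is nonzero. By Theorem~\ref{thm:track}, $k$ is counted by $X_t$. Hence $\bar G_t$ is obtained from $\bar G_{t^-}$ by at most
\[
X_t+\sum_{t^-\le j<t}|\cN_j|
\]
rank-one changes. Each $j$ lies in at most $B$ of the intervals $[t^-,t)$. We store the matrices and inverses of all ancestors. The cost \eqref{eq:mm} is subadditive in $p$, so the total cost is
\[
\Ot\Big(m^{2.5}+\sum_t\big(m^2\sqrt{X_t+1}+m^{1.5}X_t+m|\cW_t|\big)\Big).
\]
Its expectation is $\Ot(m^{2.5})$ by \eqref{eq:sums} and Lemma~\ref{lem:search}.
\end{proof}

By Lemma~\ref{lem:local}(a) and Theorem~\ref{thm:track}, $\bar G_t$ is a constant-factor preconditioner for the matrix $G$ of state $t$ restricted to $\cW_t$. It is also one for the Newton matrices of iteration $t+1$. For the Newton matrices of iteration $0$ we use $G^0$. Thus $\Oc(B)$ preconditioned Richardson steps solve any of these systems. By \eqref{eq:mm}, for $1\le\tau\le T$, a batch of $\Ot(\tau^2)$ right-hand sides costs
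\begin{equation}\label{eq:batch}
\Ot(|\cW_T|\,m\,\tau)
\end{equation}
operations. In particular, all executions of Step~1 cost $\Ot(m^{2.5})$ in expectation.

It remains to meet \eqref{eq:est}. A sketch with $\Ot(1)$ rows would miss its last bound by a factor of about $\sqrt m$, and exact leverage scores are too expensive. We therefore use large sketches rarely and small sketches often.

\begin{lemma}\label{lem:lev}
Step~2 can be implemented so that \eqref{eq:est} holds in all iterations with high probability, using $\Ot(m^{2.5})$ expected operations overall.
\end{lemma}
\begin{proof}
For $\tilde q$, use \eqref{eq:sketch} with a fresh sign matrix of $B^{30}$ rows. At $t=0$, compute the leverage scores of the working set directly.

For $t\ge1$, let $P_t$ be the projection of state $t$. Draw a fresh sign matrix $\Omega$ with $\tau_t^2B^{30}$ rows. Using this same matrix twice, form
\[
f_k=\|\Omega P_te_k\|_2^2\quad(k\in\cW_t),\qquad f_k^-=\|\Omega P_{t^-}e_k\|_2^2\quad(k\in\cW_{t^-}).
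\]
Set $\tilde\sigma_k(t)=\tilde\sigma_k(t^-)f_k/f_k^-$ if $k\in\cW_{t^-}$, and $\tilde\sigma_k(t)=f_k$ otherwise.

The algorithm evaluates these expressions with inexact solves. In place of $V$, it uses the matrix $\hat V$ that is taken at the computed point and has zero rows outside the working set. Only the corresponding columns of $\Omega$ are generated. Theorem~\ref{thm:track}(b,d) gives $\|(\hat V-V)G^{-1/2}\|_2=\Oc(\eps^2)$, and $\|\Omega\|_2\le\sqrt{|\cJ|}$. Hence the vectors $\Omega VG^{-1}\ha_k$ are computed with error at most $\eps\sqrt{q_k}$. When the sketches succeed, this changes $f_k$, $f_k^-$ and $\tilde q_i$ only by factors $1+\Oc(\eps)$. The cost in iteration $t$ is \eqref{eq:batch} with $\tau=\tau_t$. By \eqref{eq:tau} and Lemma~\ref{lem:search}, these costs sum to $\Ot(m^{2.5})$ in expectation.

We now bound the error. Theorem~\ref{thm:track}(c) and Lemmas~\ref{lem:path} and~\ref{lem:local}(b) give
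\begin{equation}\label{eq:frob}
\big\|\sqrt{\sigma(t)}-\sqrt{\sigma(t')}\big\|_2\le\|P_t-P_{t'}\|_F\le|t-t'|.
\end{equation}
Let $\varrho(t)=\log(\tilde\sigma(t)/\sigma(t))$, extended by zero outside $\cW_t$. Let $\pi(t)=\varrho(t)-\varrho(t^-)$ and $\eta=B^{-14.5}/\tau_t$.

Fix $k$. Put $p=P_te_k$ and $p'=P_{t^-}e_k$, so that $\|p\|_2^2=\sigma_k(t)$. Let $u$ and $u'$ be the corresponding unit vectors. By Lemma~\ref{lem:jl}, $\|\Omega u\|_2^2$ and $\|\Omega u'\|_2^2$ are $1+\Oc(\eta)$, and
\[
\|\Omega u\|_2^2-\|\Omega u'\|_2^2=(u-u')^T(\Omega^T\Omega-I)(u+u')=\Oc(\eta)\|u-u'\|_2 .
\]
If $k\in\cW_{t^-}$, it follows that $|\pi_k(t)|=\Oc(\eta\|u-u'\|_2+\eps)$. In this case we use $\sqrt{\sigma_k(t)}\,\|u-u'\|_2\le2\|p-p'\|_2$. If $k\in\cW_t\setminus\cW_{t^-}$, then $|\pi_k(t)|=\Oc(\eta)$. In this case $\sqrt{\sigma_k(t)}\le\|p-p'\|_2+\eps$, by Theorem~\ref{thm:track}(b) at time $t^-$. Summing squares and using \eqref{eq:frob}, we obtain
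\[
\|\pi(t)\|_\infty=\Oc(\eta),\qquad\|\pi(t)\|_{\sigma(t)}=\Oc(\eta\tau_t).
\]

If $t\ge1$ is an ancestor of $j$, then $0\le j-t<\tau_t$. By \eqref{eq:frob} again,
\[
\|\pi(t)\|_{\sigma(j)}\le\|\pi(t)\|_{\sigma(t)}+\tau_t\|\pi(t)\|_\infty=\Oc(B^{-14.5}).
\]
Finally, $\varrho(j)$ is the sum of $\varrho(0)$, whose entries are $\Oc(\eps)$, and at most $B$ such vectors $\pi(t)$. Both of its norms in \eqref{eq:est} are therefore $\Oc(B^{-13.5})$. This argument uses Theorem~\ref{thm:track} only up to time $j$, so the two statements hold together by induction.
\end{proof}

\subsection{Application of Restarts}
Each phase halves the parameter $\Gamma$ and produces the input of the next phase. No condition number has entered the analysis, so no iterative refinement is needed.

\begin{lemma}\label{lem:restart}
If no subroutine fails, then $(y_T,\Gamma/2)$ is balanced. Moreover, $\Oc(|\cW_T|m^{1.5})$ further operations give a feasible solution $x$ of \eqref{P}, with at most $|\cW_T|$ nonzero entries, such that $x^Ts(y_T)\le\Gamma/4$.
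\end{lemma}
\begin{proof}
In this proof, $\ha_k$ is evaluated at $y_T$ and sums run over $\cW_T$. Solve one Newton system exactly:
\[
\Big(\sum_kw_k\ha_k\ha_k^T\Big)\Delta y=g_T-\sum_kw_k\ha_k .
\]
By Theorem~\ref{thm:track}, $\|\Delta y\|_H=\Oc(\eps^2)$. The weights $\bar w_k=w_k(1+\ha_k^T\Delta y)$ are therefore positive. They satisfy
\[
\sum_k\bar w_k\ha_k=8Mb/\Gamma,\qquad\sum_k\bar w_k\le2M .
\]
With $\bar H=\sum_k\bar w_k\ha_k\ha_k^T$, we also have $\|\ha_i\|_{\bar H^{-1}}\le5$ for all $i\in\cI$.

Move the terms with column $a_0=-b$ to the right-hand side of the first identity. That side becomes $b/\mu$ with $0<\mu\le\Gamma/(8M)$. For $i\ge1$, let $x_i$ be $\mu/s_i(y_T)$ times the total weight $\bar w$ of constraint $i$ and its copies. Then $Ax=b$, $x\ge0$ and $x^Ts(y_T)\le2M\mu\le\Gamma/4$. In particular, $\OPT-b^Ty_T\le\Gamma/4$.

Let $y$ be feasible with $b^Ty\ge b^Ty_T-\Gamma/2$. Then $b^Ty\ge\OPT-3\Gamma/4$, so $y\in\cK$. Put $\phi_k=s_k(y)/s_k(y_T)-1\ge-1$ for $k\in\cJ$. We have
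\[
\sum_k\bar w_k\phi_k=g_T^T(y_T-y)\le4M,\qquad\text{and hence}\qquad\sum_k\bar w_k|\phi_k|\le8M .
\]
It follows that
\[
\|\phi\|_\infty^2\le25\|y-y_T\|_{\bar H}^2=25\sum_k\bar w_k\phi_k^2\le200M\|\phi\|_\infty .
\]
Thus $s(y)\le(200M+1)s(y_T)\le\rho\,s(y_T)$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let each column of $A$ have at most $r$ nonzero entries, and let Assumption~\ref{ass} hold. There is a quantum algorithm that, with probability at least $2/3$, returns a strictly feasible solution $y$ of \eqref{D} and a feasible solution $x$ of \eqref{P}, listed by its nonzero entries, with $c^Tx-b^Ty\le\zeta$. Its total number of QRAM accesses, quantum operations and classical arithmetic operations is
\[
\Ot\Big(\big(r\sqrt{mn}+m^{2.5}\big)L\Big),\qquad L=\Big\lceil\log_2\frac{n\mu^0}{\zeta}\Big\rceil,
\]
where $\Ot$ hides only a fixed power of $\log(2nL)$.
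\end{theorem}
\begin{proof}
Start from the pair in Lemma~\ref{lem:start}. Run Algorithm~\ref{alg} $L$ times, with fresh multipliers each time, replacing $(y^0,\Gamma)$ by $(y_T,\Gamma/2)$. By Lemma~\ref{lem:restart}, the final duality gap is at most $2^{-L}n\mu^0\le\zeta$.

By Lemmas~\ref{lem:cover} and~\ref{lem:search}--\ref{lem:restart} and by \eqref{eq:batch}, each phase takes $\Ot(r\sqrt{mn}+m^{2.5})$ expected operations up to the first failure. The probability of any failure is $L(nB)^{\Oc(1)}\eps\le1/20$. Stop the algorithm if it exceeds ten times the bound on its expected total cost. By Markov's inequality, this loses a further probability of at most $1/10$.

It remains to supply the multipliers without writing all of them down. Write $E_i=-\log U_i$, with $U_i$ uniform on $[0,1]$. Then $\lambda_i=\exp(-1)\max\{U_i,\eps\}^{-1/B}$. The first $\Oc(B)$ bits of $U_i$ determine $\lambda_i$ to relative accuracy $\eps^2$. The algorithm reads only these bits, while the path is still defined by the exact values. The resulting errors have the same order as those from using $y_t$ in place of the center, so \eqref{eq:htilde} and Lemmas~\ref{lem:inverse} and~\ref{lem:lev} are unaffected. Lemma~\ref{lem:quantum}(d) supplies the bits within the stated cost. The success probability is at least $1-1/20-1/10-1/20>2/3$.
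\end{proof}

The first term of this bound cannot be improved. For dense problems without a given starting point, this is the lower bound of \cite{aggw}. We symmetrize their construction so that it satisfies Assumption~\ref{ass}.

\begin{proposition}\label{prop:lower}
Let $2\le r\le m$, $n\ge2m$, $\zeta=1/2$ and $\mu^0=2m^2$. Suppose that a quantum algorithm has the output guarantee of Theorem~\ref{thm:main} on all problems with at most $m$ rows, $n$ columns and $r$ nonzero entries per column. Then it makes $\Omega(r\sqrt{mn})$ accesses to the input in the worst case. This remains true if the QRAM also holds the partial sums of squared entries used for block encodings in \textup{\cite{kprec,wu}}.
\end{proposition}
\begin{proof}
Van Apeldoorn et al.\ \cite{aggw} show that computing
\[
f(Z)=\sum_{i=1}^{p_1}\max_{1\le j\le p_2}\sum_{k=1}^{p_3}Z_{ijk}
\]
for a Boolean array $Z$ requires $\Omega(p_1\sqrt{p_2}\,p_3)$ quantum queries. We encode the bits as $\pm1$. Take $p_1=\lfloor m/2\rfloor$, $p_2=\lfloor n/m\rfloor-1$ and $p_3=\min\{r-1,p_1\}$, so that this bound is $\Omega(r\sqrt{mn})$. Consider
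\[
\max\ \sum_iu_i+(p_1+1)\sum_kv_k\quad\text{s.t.}\quad|v_k|\le1\ \ \forall k,\qquad\Big|u_i+\sum_kZ_{ijk}v_k\Big|\le p_3\ \ \forall i,j .
\]
This problem has the form \eqref{D} and meets the size limits.

For fixed $v$, the best choice is $u_i=p_3-\max_j\sum_kZ_{ijk}v_k$, and it is feasible. The resulting objective increases in every $v_k$. Hence $\OPT=(2p_1+1)p_3-f(Z)$, an integer that is at most $m^2$. A solution with gap at most $1/2$ therefore determines $f(Z)$.

By symmetry, $AS^{-1}e=0$ at $y^{\rm in}=0$. The ellipsoid $\|y\|_{AS^{-2}A^T}\le1$ is feasible, so
\[
\delta(s(0),\mu^0)=\|b\|_{(AS^{-2}A^T)^{-1}}/\mu^0\le\OPT/\mu^0\le1/2 .
\]
Finally, the absolute values of the entries do not depend on $Z$. Each access to the input, including the partial sums, can thus be simulated with $\Oc(1)$ queries to $Z$.
\end{proof}

Table~\ref{tab} compares total running times. The query count of \cite{wu}, taken alone, is below $r\sqrt{mn}$ when $\kappa^0<r/\sqrt m$. This is consistent with Proposition~\ref{prop:lower}, because that method also reads the whole matrix classically. Up to logarithmic factors, our total cost never exceeds its classical cost. For dense problems with $n\ge m^2$, ours is smaller by a factor $n/\sqrt m$.

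\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\toprule
Algorithm & Model & Total operations & $r=m$, $n=m^2$\\
\midrule
Weighted path following \cite{lsinv} & classical & $rn\sqrt m+m^{2.5}$ & $m^{3.5}$\\
Robust weighted path following \cite{bll} & classical & $mn+m^{2.5}$ & $m^3$\\
Long-step method \cite{jkz} & classical & $n^{\omega_0+o(1)}$ & $m^{2\omega_0+o(1)}$\\
Dual logarithmic barrier \cite{wu} & quantum & $m\sqrt n\,\kappa^0+mn^{1.5}$ & $m^2\kappa^0+m^4$\\
Almost-exact QIPM \cite{optscale} & quantum & $n^{1.5}\kappa^0+n^2$ & $m^3\kappa^0+m^4$\\
Cutting planes with search \cite{ag,lsw} & quantum & $rm\sqrt n+m^3$ & $m^3$\\
\textbf{Theorem~\ref{thm:main}} & quantum & $r\sqrt{mn}+m^{2.5}$ & $m^{2.5}$\\
\midrule
Lower bound (\cite{aggw}, Proposition~\ref{prop:lower}) & quantum & $r\sqrt{mn}$ & $m^{2.5}$\\
\bottomrule
\end{tabular}
\caption{Running times of high-accuracy LO algorithms, with logarithmic factors omitted.}
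\label{tab}
\end{table}

\section{Conclusion}\label{sec:concl}
We presented a weighted dual logarithmic barrier method with $\Ot(\sqrt m\,L)$ iterations and total cost $\Ot((r\sqrt{mn}+m^{2.5})L)$. Random multipliers keep the number of relevant constraints small and make this set change slowly. As a result, quantum search and classical linear algebra can both be amortized over the iterations. For dense problems with $n\ge m^2$ and $L$ polylogarithmic in $n$, the quantum time complexity of LO in this model is therefore $m^{1.5}\sqrt n$, up to logarithmic factors.

Several questions remain open. We did not optimize the logarithmic factors or analyze the word length, and the lower bound does not address the factor $L$. For $n\le m^{1.5}$, our bound gives no speedup over \cite{bll}, and for nearly square problems the classical method of \cite{jkz} is faster. Replacing the additive term $m^{2.5}$ by $m^{\omega_0+o(1)}$ would extend the quantum speedup to less tall problems.

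\end{document}
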